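\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\B{\mathbb B}
\def\shl{\mathcal L}
\def\sha{\mathcal A}
\def\sht{\mathcal T}
\def\shc{\mathcal C}
\def\she{\mathcal E}
\def\ve{\varepsilon}
\def\piq{\tfrac{\pi}{4}}
\def\pim{\tfrac{\pi}{2}}
\def\pitq{\tfrac{3\pi}{4}}
\def\zz{\langle z\rangle}
\newcommand{\head}[1]{\medskip\noindent{\em #1}\nopagebreak\medskip\nopagebreak}

\begin{document}

\begin{center}
{\Large\bf Stochastic Laylines for a Sailboat in a Brownian Wind}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study an optimal switching problem of Ciccarella, Dalang and Vinckenbosch: a sailboat with speed $v$ must reach a point target, the wind direction is a Brownian motion with speed $\sigma$, and each tack costs $c>0$. These authors conjectured that, up to symmetry, the tacking region is bounded by a single curve, the {\em stochastic layline}, along which smooth pasting holds. They also asked how this curve depends on $\sigma$. We prove that this description is correct near the target for all values of the parameters, and within any fixed distance of the target when $\sigma$ is small enough. In these regimes we obtain an explicit asymptotic formula for the curve, and we show that a small wind variability lengthens a given upwind race by a time of order $\sigma\sqrt{\log(1/\sigma)}$. We then prove that the conjecture fails globally whenever $\sigma^2c$ is small enough. A second tacking region appears between the laylines, and its limiting shape as $\sigma^2c\to0$ is bounded by an explicit cubic curve.
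\end{abstract}

\section{Introduction}

A skipper who is beating towards a buoy has to decide where to make the last tack. In a steady wind the answer is geometric: one tacks on the {\em layline}, the line from which the buoy can just be reached on the other tack. In a shifting wind there is a trade-off. A boat that tacks early may be headed by the wind and have to tack again, while a boat that tacks late sails an unnecessary distance.

Ciccarella, Dalang and Vinckenbosch \cite{CDV} have proposed a model in which this question has a precise meaning. The boat has speed $v$, it cannot sail within $45^\circ$ of the axis of the wind, the wind direction is $\sigma$ times a Brownian motion, and each tack costs $c$ units of time. They prove that the value function is finite and they give verification theorems. For a point target and $c>0$, they conjecture in \cite[Appendix B]{CDV} that the value function solves a free boundary problem with one unknown curve $\theta=\gamma(r)$, called the stochastic layline. Solving this problem and finding the dependence of $\gamma$ on $\sigma$ is the first of their open questions. The objective of this paper is to prove that their description is correct close to the target, to compute the curve there, and to show that the description can fail further away.

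Most earlier work on tacking in a random wind is numerical \cite{DD,FF,MV}. The computations in \cite{FF,MV}, made for targets of positive radius, show that the boat should stay in a cone that narrows as $\sigma$ increases. On the theoretical side, Vinckenbosch \cite{LV} analyzes the free boundary problem for a wind with two possible directions, and Ciccarella \cite{CC} studies the Brownian wind without tacking cost. We know of no previous theorem on the shape of the tacking region for a Brownian wind when $c>0$.

\head{Main results of the paper}

Throughout, the target is a point and $c>0$. The coordinates $(x,y)$ are measured along the laylines, the boat is on starboard tack, and the steady-wind rule is to tack when the polar angle $\theta$ has decreased to $0$. We first prove, for all values of the parameters, that an optimal strategy exists and that smooth pasting holds in the sector $-\piq<\theta<\pim$ (Proposition \ref{p:dpp} and Theorem \ref{t:fit}).

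Our first main result is Theorem \ref{t:layline}. Let $r$ be the distance to the target and $t=r/v$. Suppose that $\sigma^2c$ and $\sigma t^{3/2}/c$ are bounded and that $\sigma^2t$ is small enough. Then the stochastic layline exists, it is locally Lipschitz, and the value function satisfies the conjectured equations. Moreover,
\begin{equation}\label{e:law}
\Psi\Big(-\frac{\gamma(r)}{\sigma\sqrt t}\Big)\sim\frac{c}{\sigma t^{3/2}}\qquad\text{as }\sigma^2t\to0,
\end{equation}
where $\Psi$ is an explicit increasing function built from Gaussian integrals (see \eqref{e:Psi}). In particular, if $r\to0$ or $\sigma\to0$ while the other quantities are fixed, then the boat should sail {\em past} the layline, and
\[
\gamma(r)^2=\sigma^2t\,\Big[\log\Big(\frac{6-3\sqrt3}{\pi}\,\frac{c^2}{\sigma^2t^3}\Big)+o(1)\Big].
\]
When $\sigma^2c$ is small, \eqref{e:law} also shows that $\gamma$ changes sign near $t=0.96\,(c/\sigma)^{2/3}$. Just beyond this distance the boat should tack {\em short} of the layline, which agrees with the narrowing seen in \cite{FF,MV}. From a fixed point with $x,y>0$, the optimal expected time is
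\[
\frac{x+y}{v}+c+\sigma\Big(\frac xv\Big)^{3/2}\sqrt{2\log(1/\sigma)}+o(\sigma)\qquad\text{as }\sigma\to0 .
\]

Our second main result is Theorem \ref{t:cubic}: the conjecture is false whenever $\sigma^2c$ is small enough. As $\sigma^2c\to0$, the part of the tacking region that lies between the laylines, viewed at the scale $v(c/\sigma^4)^{1/3}$, converges to
\[
\{\sigma^4\,xy\,(y-x)\ge 2cv^3\}.
\]
In this second region, the skipper pays to {\em leave} the tack on which the boat approaches the target faster.

The main difficulties are that the value function is discontinuous at the target, that the obstacle in the variational inequality is itself unknown, and that the equation changes from forward to backward parabolic on the line $\theta=0$, which the free boundary can cross. There is a regularity theory for obstacle problems with similar degenerate operators and a prescribed obstacle; see \cite{Bo,JKO}. Our Lemma \ref{l:lip} is an analogue of an estimate that Bowman \cite{Bo} obtains by Bernstein's method. We prove it by an approximate coupling in the spirit of \cite{HM}. In Section \ref{s:lay}, we compare two starting points by using the same stopping time, as De Angelis and Stabile do in \cite{DS}, and we localize by a probabilistic form of Caffarelli's directional monotonicity argument \cite{Ca}.

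\head{Organization of the paper}

In Section \ref{s:model}, we recall the model and study the motion between two tacks. In Section \ref{s:opt}, we construct an optimal strategy and prove smooth pasting. Section \ref{s:val} contains estimates on the value function near the target. We use these in Section \ref{s:lay} to obtain the stochastic layline, and in Section \ref{s:cubic} to exhibit the second tacking region.

\section{The model and the motion between two tacks}\label{s:model}

\subsection{Formulating the control problem}

We use the rotating frame of \cite{CDV}, which we identify with $\C$. The target is the origin. A point of $\C^*=\C\setminus\{0\}$ is written $p=x+iy=re^{i\theta}$, with $\theta\in[-\piq,\tfrac{7\pi}4[$. In $\C^*$, let
\[
I=\{0<\theta<\pim\},\quad II=\{\pim<\theta<\pi\},\quad \Sigma=\{-\piq<\theta<\pim\},\quad d=\{\theta=-\piq\}.
\]
The convex function $h(p)=\max\{x\cos a+y\sin a:\ \pim\le a\le\pi\}$ equals $y$ in $\Sigma$, $r$ in $II$, and $-x$ for $\theta\ge\pi$. The equations of \cite{CDV} for the motion on starboard tack can be written
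\begin{equation}\label{e:sde}
dX_t=-v\nabla h(X_t)\,dt-\tfrac{\sigma^2}2X_t\,dt+i\sigma X_t\,dB_t .
\end{equation}
A {\em leg} is a solution of \eqref{e:sde} stopped at the time $\zeta$ at which it reaches $d\cup\{0\}$. Its coordinates are denoted $(x_t,y_t)$ and $(R_t,\Theta_t)$. The leg {\em misses} if $X_\zeta\ne0$, and we set $Q(p)=\P_p\{X_\zeta\neq0\}$.

Port tack is the mirror image of starboard tack under $S(x,y)=(y,x)$. As in \cite{CDV}, we therefore keep the boat on starboard tack and represent a tack by a jump from $p$ to $Sp$. A {\em strategy} is a sequence of stopping times at which these jumps occur, and a tack is compulsory on $d$. If $T$ is the arrival time and $N$ is the number of tacks, then the value function is
\[
V(p)=\inf\E_p(T+cN),\qquad V(0)=0 .
\]
Let $G=c+V\circ S$ and $w=G-V$ on $\C^*$. Then $w\ge0$ and $w+w\circ S=2c$. The {\em tacking region} is $D=\{w=0\}$. It contains $d$ and does not meet the diagonal $x=y$.

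The problem is invariant under $\theta\mapsto\tfrac{3\pi}2-\theta$. We describe all sets and functions for $\theta\in[-\piq,\pitq]$ and extend them by this symmetry. By Brownian scaling,
\begin{equation}\label{e:scale}
V_{\sigma,v,c}(p)=\sigma^{-2}\,V_{1,1,\sigma^2c}(\sigma^2p/v).
\end{equation}
We take $\sigma=v=1$, except in the statements in which these parameters appear. The generator is then $\shl=-\nabla h\cdot\nabla+\frac12\partial_\theta^2$.

\head{The conjectured free boundary problem}

The conjecture of \cite[Appendix B]{CDV} is that $V$, together with a function $\gamma>-\piq$ such that $\gamma(0)=0$, is the unique solution of
\begin{equation}\label{e:FB}
\begin{cases}
V\in C^{1,2}\text{ and }\shl V+1=0,&\gamma(r)<\theta<\pitq,\\
V=c+V\circ S,&-\piq\le\theta\le\gamma(r),\\
V(r,\cdot)\text{ and }\partial_\theta V(r,\cdot)\text{ are continuous},&\theta=\gamma(r),\\
\partial_\theta V=0,&\theta=\pitq,\\
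V(0+,\theta)=c\,1_{\{\theta<\pi/2\}},&\theta\ne\pim .
\end{cases}
\end{equation}

We write $B^*_t=\sup_{s\le t}|B_s|$. The letter $C$ denotes positive constants that may change from line to line, and $O(r^\infty)$ means $O(r^j)$ for every $j$. Since the angle is a nondegenerate diffusion, It\^o's formula applies to $C^1$ functions whose second derivatives jump across the axes.

\subsection{Estimates for a single leg}

\begin{lem}\label{l:leg}
(a) The distance between two legs driven by the same Brownian motion does not increase until one of them ends.

(b) Let $p\in\Sigma$. As long as the leg stays in $\Sigma$,
\begin{equation}\label{e:path}
X_t=e^{iB_t}\Big(p-i\int_0^te^{-iB_s}ds\Big),\qquad |X_t-(p-it)|\le(r+2t)B_t^* .
\end{equation}
If $5rB^*_{2r}<x/4$, then the leg stays in $\Sigma$ until it ends on $d$, and $\zeta\le2r$.

(c) We have $\E_p\zeta\le\pi^2-(\theta-\pitq)^2$, and all moments of $\zeta$ are bounded uniformly in $p$. For $r\le1$ and each integer $j\ge1$,
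\[
\E_p\int_0^\zeta R_t^{j-1}dt\le C_j\,r^j,\qquad \E_p\big(\zeta^2+\sup\nolimits_tR_t^2\big)\le Cr^2 .
\]
\end{lem}

\begin{proof}
The process $e^{-iB_t}X_t$ has derivative $-e^{-iB_t}\nabla h(X_t)$. This gives (a), because $h$ is convex, and it gives \eqref{e:path}. On the event in (b), $x_t$ stays positive and $x_t+y_t$ vanishes before time $2r$.

The drift of $\Theta$ points away from $\pitq$. As in \cite{CDV}, It\^o's formula for $(\theta-\pitq)^2$ gives the bound on $\E_p\zeta$, and the Markov property then bounds all moments. The function $f=h+\frac45r$ is comparable to $r$, and $\shl f\le-1+\frac4{5\sqrt2}+\frac r2$. Hence $\shl(f^j)\le-r^{j-1}/C_j$ in some disc centered at $0$. It follows that the expected integral of $R^{j-1}$ until the leg leaves this disc, and the probability that it does leave, are $O(r^j)$. This proves the first estimate. The second follows from $\E_p\zeta^2=2\E_p\int_0^\zeta\E_{X_t}(\zeta)\,dt\le C\E_p\int_0^\zeta R_t\,dt$ and $R_t\le r+\zeta$.
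\end{proof}

\head{The probability of missing the target}

Set $\phi=\theta-\pim$ and $z=\phi/\sqrt r$. For $\theta\le\pi$,
\[
\shl=-\cos(\phi\wedge0)\,\partial_r+r^{-1}\sin(\phi\wedge0)\,\partial_\phi+\tfrac12\partial_\phi^2 .
\]
With $\sha f=\frac12f''+(\frac z2+z\wedge0)f'$, this gives
\begin{equation}\label{e:self}
\shl\big(r^af(z)\big)=r^{a-1}(\sha f-af)+1_{\{z<0\}}\,O\big(r^az^2(|f|+|zf'|)\big).
\end{equation}
Define
\begin{equation}\label{e:q}
K=\frac{3-\sqrt3}{\sqrt{2\pi}},\qquad g(z)=\begin{cases}Ke^{-z^2/2},&z\ge0,\\ Ke^{-3z^2/2},&z\le0,\end{cases}\qquad q(z)=\int_z^\infty g(s)\,ds .
\end{equation}
Then $\sha q=0$, $q(-\infty)=1$ and $q(+\infty)=0$.

\begin{lem}\label{l:miss}
As $r\to0$, $Q(p)=q(z)+o(1)$, uniformly in $\theta\in[-\piq,\pitq]$.
\end{lem}

\begin{proof}
Fix a large $L$. If $z\ge L$, then the boat sails straight to the target unless $B_r^*\ge L\sqrt r$. If $z\le-L$, then $x\ge Lr^{3/2}/4$, and Lemma \ref{l:leg}(b) gives $1-Q\le\P\{B_1^*\ge L/C\}$. So $|Q-q(z)|\le\ve_L$ for $|z|\ge L$, where $\ve_L\to0$ as $L\to\infty$.

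Let $|z|<L$, let $z_t$ be the value of $z$ at $X_t$, and let $\rho=\zeta\wedge\inf\{t:|z_t|=L\}$. For small $r$, the radius decreases on $[0,\rho]$. By \eqref{e:self}, $q(z_t)$ is a bounded semimartingale with bounded drift, so its quadratic variation $\int_0^\rho g(z_t)^2R_t^{-1}dt$ is finite. On a leg that reaches the target, $R_t\le\zeta-t$ and $\int_0^\zeta R_t^{-1}dt=\infty$. Therefore $|z_\rho|=L$ a.s. It remains to compare $Q(p)=\E_pQ(X_\rho)$ with $q(z)=\E_pq(z_\rho)+O(r)$.
\end{proof}

For instance, a boat that tacks exactly on the layline, close to the target, can reach it without a further tack with probability close to $1-q(0)=(\sqrt3-1)/2$.

\section{Optimal strategy and smooth pasting}\label{s:opt}

In this section, $c>0$ is arbitrary.

\head{A linear bound on the value function}

\begin{lem}\label{l:lin}
The strategy that tacks only on $d$ satisfies $\E_p(T+N)\le C(1+r)$.
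\end{lem}

\begin{proof}
Every leg but the first starts at $\theta=\pitq$. The drift of $\Theta$ is $O(1/R)$, so for such a leg, as $r\to\infty$,
\[
\E_pR_\zeta-r=-\E_p\int_0^\zeta h(e^{i\Theta_t})\,dt\ \longrightarrow\ -2\int_{-\pi/4}^{3\pi/4}(\theta+\piq)\sin(\theta\wedge\pim)\,d\theta<0 .
\]
For $r\le r_1$, the leg reaches the target with probability at least $\P\{B^*_{r_1}<\piq\}$. Hence, if $C_1$ is large, the expectation of $R+C_11_{\{R>0\}}$ decreases by at least a fixed amount on each such leg. This bounds $\E_pN$, and $\E_pT\le\pi^2(1+\E_pN)$.
\end{proof}

\head{Reducing to optimal stopping}

Let $\shc$ be the set of nonnegative continuous functions on $\C^*$ that are $O(1+r)$. For $f\in\shc$, set
\[
\sht f(p)=\inf_{\rho\le\zeta}\E_p\big(\rho+(c+f(SX_\rho))1_{\{X_\rho\ne0\}}\big),
\]
where $\rho$ ranges over stopping times. The payoff process is right-continuous, has no upward jump, and is bounded by $C(1+r+\zeta)$. Under these conditions, the general theory of optimal stopping \cite[Chapter II]{EK} states that $t+\sht f(X_t)$, $t\le\zeta$, is a submartingale (with $\sht f(0)=0$), and that it is a martingale up to the first time at which it equals the payoff.

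\begin{lem}\label{l:cont}
The operator $\sht$ maps $\shc$ into itself.
\end{lem}

\begin{proof}
Let $p_l\to p\in\C^*$, and drive the legs $X^l$ and $X$ by the same Brownian motion. When one of them ends, the other is within $|p_l-p|$ of $d\cup\{0\}$, so its remaining lifetime is small by Lemma \ref{l:leg}(c). Thus $\zeta_l\to\zeta$ and $\sup_t|X^l_t-X_t|\to0$ in probability. Let $\rho_\ve=\inf\{t:R_t=\ve\}$. By Lemma \ref{l:miss}, as $\ve\to0$,
\begin{align*}
\limsup_l\P\{\rho_\ve<\infty,\ X^l\text{ misses}\}&\le\E\big(Q(X_{\rho_\ve});\rho_\ve<\infty\big)+o(1)\\
&=\P\{\rho_\ve<\infty,\ X\text{ misses}\}+o(1)=o(1).
\end{align*}
Given a stopping time $\rho$ for $X^l$, stop $X^{l'}$ at $\rho$ if $\rho<\rho_\ve$, and let it run to its end otherwise. In the first case the two boats stop away from the origin, at nearby times and places. In the second case, outside an event of small probability, $X^{l'}$ reaches the target shortly after $\rho_\ve$ and pays no tacking cost. The exceptional events do not depend on $\rho$, and the payoffs are bounded in $L^2$. Therefore $\limsup_{l,l'\to\infty}(\sht f(p_{l'})-\sht f(p_l))\le0$ for every sequence that tends to $p$, and $\sht f$ is continuous.
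\end{proof}

\begin{prop}\label{p:dpp}
The value function is the only fixed point of $\sht$ in $\shc$, and it is optimal to tack whenever the boat is in $D$. For every stopping time $\rho\le\zeta$,
\begin{equation}\label{e:dpp}
V(p)\le\E_p\big(\rho+V(X_\rho)\big),
\end{equation}
with equality if $\rho\le\tau:=\inf\{t:X_t\in D\cup\{0\}\}$.
\end{prop}

\begin{proof}
Let $f_0=C_0(1+r)$ exceed the expected cost of the strategy of Lemma \ref{l:lin}. By induction, $f_l=\sht^lf_0$ is the value of a race that is interrupted after the $l$-th tack with a payment $f_0$. So for any strategy, with total cost $Z=T+cN$,
\begin{equation}\label{e:fl}
V(p)\le f_l(p)\le\E_pZ+C_0\,\E_p(1+r+Z;\,Z\ge cl).
\end{equation}
In particular, $f_l\le C(1+r)$ uniformly in $l$.

Let $r\le r_1$, take an $\ve$-optimal strategy and set $\Gamma(t)=\E_p(Z-t)^+$. Switching to the strategy of Lemma \ref{l:lin} when the accumulated cost first exceeds $t$ cannot save more than $\ve$. Hence, for a.e.\ $t$,
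\[
\Gamma(t)\le\ve+C(1+t)\,\P_p\{Z>t\}=\ve-C(1+t)\Gamma'(t),
\]
where $C$ depends on $c$ and $r_1$. This gives $\Gamma(t)\le\ve+\Gamma(0)(1+t)^{-1/C}$. The last term of \eqref{e:fl} is $O(\Gamma(cl/2))$. Letting $\ve\to0$, we see that $f_l\to V$ uniformly on bounded sets. So $V\in\shc$ and $V=\sht V$, which implies \eqref{e:dpp}.

Let $f\in\shc$ be any fixed point. Taking $C_0$ large gives $f\le f_l$, so $f\le V$. By the martingale property on successive legs, the strategy that tacks on $\{f=c+f\circ S\}$ has expected cost at most $f$. Therefore $f=V$ and this strategy is optimal.
\end{proof}

\head{Regularity of the value function}

For $0<\theta<\frac{3\pi}2$, the operator $\shl$ is locally uniformly parabolic, with $r$ as the time variable. Its coefficients are smooth in $r$, and they are Lipschitz in $\theta$ together with their $r$-derivatives. Solving the Dirichlet problem in small rectangles and using \eqref{e:dpp}, we see that $V$ is a classical solution of $\shl V=-1$ in this sector, outside $D$. The interior Schauder estimates \cite[Chapter IV]{Li} apply to $V$ and to its $r$-derivatives, so $V$ is $C^2$ there.

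The next lemma also covers the line $\theta=0$ and the points of $D$. We write $\B(p,s)$ for the closed disc with center $p$ and radius $s$.

\begin{lem}\label{l:lip}
Let $c\le M$, $\ell_0\le1$ and $\B(p_0,2\ell_0)\subset\Sigma\cap\{r\le M\}$. Let $\Lambda_G$ be the Lipschitz constant of $G$ on this disc, or $0$ if the disc does not meet $D$. Then the Lipschitz constant of $V$ on $\B(p_0,\ell_0)$ is at most $C_M(1+\Lambda_G)\ell_0^{-6}$.
\end{lem}

\begin{proof}
Fix $\eta>0$. Let $\Lambda(s)$ be the least nonnegative constant such that $V(p')-V(p)\le\eta+\Lambda(s)|p'-p|$ on $\B(p_0,s)$. It is finite because $V$ is continuous. We claim that
\begin{equation}\label{e:iter}
\Lambda(s)\le\tfrac12\Lambda(s+\ell)+C(1+\Lambda_G)\ell^{-6},\qquad\ell_0\le s<s+\ell\le2\ell_0 .
\end{equation}
The lemma follows by iterating \eqref{e:iter} with the steps $\ell=\frac1{10}(\frac9{10})^j\ell_0$, $j\ge0$, and letting $\eta\to0$.

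Let $p$ and $p'=p+\xi$ belong to $\B(p_0,s)$, let $\ve>0$ be a small constant depending on $M$, and set $t_0=\ve\ell^3$. Since $V$ is bounded, we may assume that $|\xi|\le\ve^2\ell^5$. As $x\ge\ell$, there is a real quadratic polynomial $\psi$ with $\psi_0=0$ and
\[
\xi+i\psi_{t_0}\,p+\int_0^{t_0}(\psi_{t_0}-\psi_u)\,du=0,\qquad\sup_{[0,t_0]}\big(|\psi|+t_0|\psi'|\big)\le\frac{C|\xi|}{\ell t_0}\le C\ve\ell .
\]
Let $X$ start at $p$ and be driven by $B$, and let $X'$ start at $p'$ and be driven by $B+\psi$. By \eqref{e:path},
\[
e^{-iB_t}(X_t'-X_t)=e^{i\psi_t}(p+\xi)-p-i\int_0^te^{-iB_u}\big(e^{i(\psi_t-\psi_u)}-1\big)du .
\]
This is $O(|\xi|/(\ell t_0))$ for $t\le t_0$. At time $t_0$ the linear terms cancel, and what remains is at most $C|\xi|(\ve+B^*_{t_0}/\ell)$.

Let $\rho=t_0\wedge\inf\{t:|B_t|=\ell/C_1\}$, where $C_1=C_1(M)$ is so large that both boats stay in $\B(p_0,s+\ell)$ up to time $\rho$. Since $\P\{\rho<t_0\}\le Ce^{-1/(C\ve\ell)}$, we can fix $\ve$ so that $\E|X'_\rho-X_\rho|\le|\xi|/2$.

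Apply \eqref{e:dpp} to both boats at the time $\tau\wedge\rho$, where $\tau$ refers to $X$. For $X'$, we use the measure under which $B+\psi$ is a Brownian motion on $[0,t_0]$. By Pinsker's inequality, its total variation distance to $\P$ is at most $\|\psi'\|_{L^2}\le C|\xi|\ell^{-6}$. Therefore
\[
V(p')-V(p)\le\E\big(V(X'_{\tau\wedge\rho})-V(X_{\tau\wedge\rho})\big)+C|\xi|\ell^{-6}.
\]
On $\{\tau\le\rho\}$, the difference inside the expectation is at most $G(X'_\tau)-G(X_\tau)\le C\Lambda_G|\xi|\ell^{-4}$. On $\{\tau>\rho\}$, it is at most $\eta+\Lambda(s+\ell)|X'_\rho-X_\rho|$. This proves \eqref{e:iter}.
\end{proof}

\begin{thm}\label{t:fit}
For every $c>0$, $V$ is locally Lipschitz in $\Sigma$ and is a $C^\infty$ solution of $\shl V=-1$ in $\Sigma\setminus D$. For every $r>0$, $V(r,\cdot)$ is $C^1$ on $]{-\piq},\pim[$.
\end{thm}

\begin{proof}
If $p\in D\cap\Sigma$, then $Sp\notin D$ and the angle of $Sp$ belongs to $]0,\pitq[$, so $G$ is $C^2$ near $p$. Lemma \ref{l:lip} therefore applies near every point of $\Sigma$. By \eqref{e:dpp}, $\shl V\ge-1$ in the sense of distributions in $\Sigma$, with equality outside $D$. In $\Sigma$, $\shl=-\partial_y+\frac12\partial_\theta^2$ and $[\partial_\theta,\partial_y]=\partial_x$, so H\"ormander's theorem \cite{Ho} shows that $V$ is smooth outside $D$.

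The same inequality shows that $\partial_\theta^2V$ is locally bounded below, that is, $V(r,\cdot)$ is locally semiconvex. At a point of $D$ it is touched from above by the $C^2$ function $G(r,\cdot)$, so it is differentiable there too. A differentiable semiconvex function is $C^1$.
\end{proof}

\section{Estimating the value function near the target}\label{s:val}

We fix $M\ge1$ and assume that $c\le M$. Constants may depend on $M$, but not on $c$.

\head{The time lost near a layline}

Let $J_j(z)=\frac1{j!}\int_z^\infty(s-z)^je^{-s^2/2}ds$, so that $J_{j+1}'=-J_j$ and $J_j''+zJ_j'=jJ_j$. Define
\[
b=\frac{\sqrt{2/\pi}}{\frac32+\sqrt3},\qquad n(z)=\begin{cases}3b\,J_3(z),&z\ge0,\\ b\,J_1(-\sqrt3z),&z\le0,\end{cases}\qquad k(z)=n(z)+z^+,\quad m(z)=k(z)-z .
\]
The function $n$ is positive and continuous, $n'(0-)-n'(0+)=1$, and $\sha n=\frac32n$ away from $0$. The functions $k$ and $m$ are $C^2$ and convex, $0<k'<1$, and $\sha m=\frac32m$. We set
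\begin{equation}\label{e:Psi}
\Psi(z)=\frac{k'(z)}{g(z)}=\frac1K\times\begin{cases}\big(1-3b\,J_2(z)\big)\,e^{z^2/2},&z\ge0,\\[2pt] \sqrt3\,b\int_0^\infty e^{\sqrt3zs-s^2/2}ds,&z\le0 .\end{cases}
\end{equation}
This is a $C^1$ bijection from $\R$ onto $]0,\infty[$, with $\Psi'>0$ and $\Psi(0)=\sqrt{2\pi}\,(1-1/\sqrt3)$. On each half-line $[-L,\infty[$, the ratio $\Psi'/\Psi$ is comparable to $\zz:=1+|z|$.

These functions have the following meaning. A boat that tacks at the angle $z\sqrt r$ past the layline loses about $r^{3/2}k(z)$ in sailing time and $c\,q(z)$ in further tacks. The sum is smallest when $\Psi(z)=c/r^{3/2}$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-\frac\pi{16},\frac\pi{16}]$ and to $0$ outside $[-\frac\pi8,\frac\pi8]$. Let $\Phi_0=x+y$ in $I$ and $\Phi_0=r$ elsewhere; this is the sailing time in a steady wind. Define
\[
\nu=\chi(\phi)\,r^{3/2}n(\phi/\sqrt r),\qquad\Phi=\Phi_0+\nu+\nu\circ S,\qquad\Phi_1=h+x^++\nu,\qquad F=V-\Phi .
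\]
Notice that $\Phi=\Phi\circ S$, $\Phi\ge r$ and $\Phi\ge\Phi_1\ge h$.

\begin{lem}\label{l:low}
Let $r\le1$.

(a) For every stopping time $\rho\le\zeta$, $\E_p(\rho+\Phi_1(X_\rho))=\Phi_1(p)+O(r^2)$. The same holds with $h$ in place of $\Phi_1$.

(b) We have $F\ge c\,Q-Cr^2$.
\end{lem}

\begin{proof}
(a) The jump of $n'$ cancels the jump of $\partial_\theta x^+$ at $\theta=\pim$. So $\Phi_1$, and likewise $\Phi$, is $C^1$ outside $d$. Off the axes, $\shl h=-1+O(r)$, $\shl x^+=O(r)$ and, by \eqref{e:self}, $\shl\nu=O(r^{3/2})$. We conclude by Lemma \ref{l:leg}(c).

(b) We claim that $1+\shl\Phi\ge-Cr$ for $r\le1$. For $\theta\ge\piq$ this holds because $\Phi=\Phi_1$. For $|\theta|\le\piq$, set $\delta=-\theta$, so that
\begin{equation}\label{e:Ldelta}
\shl=\sin\delta\;\partial_r+r^{-1}\cos\delta\;\partial_\delta+\tfrac12\partial_\delta^2 .
\end{equation}
Then $\shl(\nu\circ S)=(n'+\frac12\sqrt r\,n'')(\delta/\sqrt r)+O(r)$, and $n''\ge0$ away from $0$. If $\delta<0$, then $n'\ge0$ and $1+\shl\Phi_0=O(r)$. If $\delta>0$, then $n'\ge-1$ and $1+\shl\Phi_0\ge1$. This proves the claim.

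Let $\omega(s)=s-As^2$ for $s\le1/(2A)$, and let $\omega$ be constant thereafter. Where $\Phi<1/(2A)$, we have $Ar\le\frac12$ and
\[
1+\shl\,\omega(\Phi)\ge2A\Phi-Cr-A(\partial_\theta\Phi)^2\ge(2A-C)r\ge0
\]
if $A$ is large. Since $\omega(\Phi)$ is bounded and is unchanged by a tack, every strategy of finite cost satisfies $\E_pT\ge\omega(\Phi(p))\ge\Phi(p)-Cr^2$. Finally, $N\ge1$ whenever the first leg, continued to its end, would miss.
\end{proof}

\head{Tacking on a prescribed curve}

Fix $u\in\R$, and $r_u\le1$ such that $|u|\sqrt{r_u}\le\frac\pi{16}$. Start at a point with $r\le r_u$ and $\theta\ge-u\sqrt r$. Let $\rho$ be the first time at which the leg ends or reaches the curve $\theta=-u\sqrt r$, and let $A=\{0<R_\rho\le r_u\}$. On this curve, $\Phi-\Phi_1=r^{3/2}k(u)+O_u(r^2)$. We use \eqref{e:dpp}, the inequality $V\le c+\Phi+F\circ S$ and Lemma \ref{l:low}(a) to get
\begin{equation}\label{e:UB}
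F(p)\le\E_p\big(c+k(u)R_\rho^{3/2}+F(SX_\rho);\,A\big)+C_ur^2 .
\end{equation}
The event $\{R_\rho>r_u\}$ is accounted for in the last term, because $V-\Phi_1\le C_uR_\rho^2$ there by Lemma \ref{l:lin}. On $A$, the point $SX_\rho$ has $z=u$.

\begin{lem}\label{l:crude}
Let $u>0$ and $\beta_u=\P\{B_1^*\ge u\}$. There is a constant $C$, not depending on $u$, such that for $r\le1$,
\[
F\le(1+C\beta_u)\,c+C_ur^{3/2},\qquad\text{and}\qquad F\le C\beta_u(c+r^{3/2})\quad\text{if }z\ge u .
\]
\end{lem}

\begin{proof}
Let $\bar F=1+\sup_{r\le1}F^+/(c+r^{3/2})$, which is finite. Suppose that $z\ge u$. In $II$, the quantity $t+R_t$ is constant, and the boat leaves $II$ before reaching the target with probability at most $\beta_u$. By \eqref{e:dpp},
\[
F\le V-r\le C\beta_u\bar F(c+r^{3/2}).
\]
Insert this bound in \eqref{e:UB} if $\theta\ge-u\sqrt r$, and in $F\le c+F\circ S$ otherwise. We obtain
\[
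F\le c+C_ur^{3/2}+C\beta_u\bar F(c+r^{3/2})
\]
for $r\le r_u$. By Lemma \ref{l:lin}, this also holds for $r_u\le r\le1$. Choosing one value of $u$ with $C\beta_u\le\frac12$ shows that $\bar F$ is bounded independently of $c$, and both assertions follow.
\end{proof}

For the rest of this section and in Section \ref{s:lay}, we assume that
\begin{equation}\label{e:regime}
c\le M,\qquad r^{3/2}\le Mc,\qquad r\text{ is small}.
\end{equation}
The symbol $o(\cdot)$ refers to $r\to0$, uniformly in $c$ subject to \eqref{e:regime}. For instance, $r^2=o(c)$. Since $M$ is arbitrary, each estimate is also available at all radii up to $4r$.

\begin{prop}\label{p:first}
(a) For each $L>0$, $F=c\,q(z)+o(c)$, uniformly for $-L\sqrt r\le\phi\le\piq$.

(b) There is $L=L(M)$ with $\Psi(-L)\le1/(2M)$ such that $w>0$ for $L\sqrt r\le\theta\le\pitq$.
\end{prop}

\begin{proof}
(a) The lower bound follows from Lemmas \ref{l:miss} and \ref{l:low}(b). For the upper bound, use \eqref{e:UB} with $u>0$. On $A$, the leg goes on to miss with conditional probability $Q(X_\rho)$, which tends to $1$ as $R_\rho\to0$. So $\P_p(A)\le Q(p)+o(1)$.

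Next, $(\Phi_1-h)(X_\rho)\ge R_\rho/2$ on $A$, while $(\Phi_1-h)(p)=O(r^{3/2})$. Lemma \ref{l:low}(a) gives $\E_p(R_\rho;A)=O(r^{3/2})$. By the Cauchy--Schwarz inequality, $\E_p(R_\rho^{3/2};A)=O(r^{7/4})=o(c)$. With Lemma \ref{l:crude}, we obtain $F\le c\,q(z)+C\beta_uc+o(c)$, and $u$ can be taken arbitrarily large.

(b) Choose $u<0$ with $M\Psi(u)\le\frac12$. Then $Mk(u)=M\int_{-\infty}^u\Psi g\le\frac12(1-q(u))$. Let $L\ge|u|$ and $\theta\ge L\sqrt r$. In \eqref{e:UB} we now have $R_\rho\le r$, so (a) gives
\[
F(p)\le c\,\big(1+Mk(u)+q(u)\big)+o(c)\le\tfrac c2\big(3+q(u)\big)+o(c).
\]
On the other hand, $F(Sp)\ge c\,q(-L)-o(c)$ by Lemmas \ref{l:miss} and \ref{l:low}(b). Hence $w=c+F\circ S-F$ is positive if $q(-L)>\frac12(1+q(u))$.
\end{proof}

\head{Estimating the derivatives}

The stochastic layline may lie far in the tail of $g$, so we need error terms that are small relative to $g$. Define $\she(r,\phi)$ by
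\[
V=r+r^{3/2}m(z)+c\,q(z)+\she .
\]

\begin{prop}\label{p:der}
For each $L>0$ and $j+l\le2$, uniformly for $-L\sqrt r\le\phi\le\piq$,
\[
|\partial_r^j\partial_\phi^l\she|\le o(c)\,r^{-j-l/2}\zz^{2j+l-1}g(z)+O(r^\infty).
\]
\end{prop}

\begin{proof}
Suppose first that $z$ is bounded. By Proposition \ref{p:first}, $\she=o(c)$ and $\shl V=-1$. Near a radius $r_0$, use the variables $(r/r_0,\phi/\sqrt{r_0})$. In these variables, $r_0\shl$ is uniformly parabolic, and its coefficients and their derivatives in the first variable are uniformly Lipschitz on bounded sets. The function $r_0\shl\she$ is explicit: it vanishes for $\phi\ge0$, and by the computation behind \eqref{e:self} it is $O(r_0^2+cr_0)=o(c)$ in the same norms. The Schauder estimates for $\she$, and then for $\partial_r\she$, give the result.

Now let $z\ge3$. The boat does not tack in $II$, so $V-r$ solves the heat equation $\partial_r=\frac12\partial_\phi^2$ there, with zero initial values and with the same boundary values at $\phi=0$ and $\phi=\pim$. Let $f(t,\phi)=\phi(2\pi t^3)^{-1/2}e^{-\phi^2/2t}$. The exit time of $\phi+B$ from $]0,\pim[$ has density $\sum_{a\in\mathbb Z}(-1)^af(t,\phi+a\pim)$. The function $r^{3/2}m(z)+c\,q(z)$ solves the heat equation on the half-line $\phi>0$, with zero initial values. Therefore
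\[
\she(r,\phi)=\int_0^r\she(r-t,0)\,f(t,\phi)\,dt+O(r^\infty),
\]
and this can be differentiated in $\phi$. For $l\le4$, $\partial_\phi^lf$ has constant sign when $\phi\ge3\sqrt t$, since the Hermite polynomials of degree at most $5$ for the weight $e^{-s^2/2}$ have no zero in $[3,\infty[$. As $\she(\cdot,0)=o(c)$ and $\int_0^rf\,dt=\sqrt{2/\pi}\,J_0(z)$, we get
\[
|\partial_\phi^l\she|\le o(c)\,r^{-l/2}|J_0^{(l)}(z)|+O(r^\infty),\qquad l\le4 .
\]
It remains to use $\partial_r\she=\frac12\partial_\phi^2\she$.
\end{proof}

\section{Locating the stochastic layline}\label{s:lay}

We assume \eqref{e:regime} and fix $L$ as in Proposition \ref{p:first}(b). In the sector $|\theta|\le\piq$, we now write
\[
\delta=-\theta,\qquad z=\delta/\sqrt r,\qquad\lambda=c/r^{3/2}\ge1/M .
\]
Then $G=c+r+r^{3/2}m(z)+c\,q(z)+\she(r,\delta)$ is $C^2$. Set $H=1+\shl G$. By It\^o's formula and \eqref{e:dpp}, if the boat stays in this sector and in $\{R\le2r\}$ up to time $\rho\le\zeta$, then
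\begin{equation}\label{e:w}
w(p)\ge\E_p\Big(w(X_\rho)-\int_0^\rho H(X_t)\,dt\Big),\qquad\text{with equality if }\rho\le\tau .
\end{equation}
In particular, $w>0$ wherever $H<0$.

\head{The sign of $H$}

\begin{lem}\label{l:H}
On $[-L\sqrt r,\piq]$, the function $\delta\mapsto H(r,\delta)$ has a unique zero $\delta_0(r)$. Moreover:

(a) $\Psi(\delta_0/\sqrt r)=\lambda(1+o(1))$, and $\delta_0$ is locally Lipschitz, with $\delta_0'=o(1/r)$;

(b) $H<0$ for $\delta<\delta_0$, and $H\ge C^{-1}\min(1,(\delta-\delta_0)/\sqrt r)$ for $\delta\ge\delta_0$;

(c) in the disc of radius $r^{7/4}$ centered at this zero, $|\nabla G|\le C$, and any two points $p$ and $p+\xi$ with $\operatorname{Im}\xi\ge|\xi|/3$ satisfy $H(p)-H(p+\xi)\ge C^{-1}r^{-3/2}|\xi|$.
\end{lem}

\begin{proof}
We use \eqref{e:Ldelta} and eliminate $G_{\delta\delta}$ by means of the equation $\shl V(Sp)=-1$. This gives
\begin{equation}\label{e:H}
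H=\big(\sin\delta+\cos(\delta\wedge0)\big)\,G_r+\big(\cos\delta-\sin(\delta\wedge0)\big)\,r^{-1}G_\delta .
\end{equation}
Both coefficients are Lipschitz and equal $1$ at $\delta=0$. By Proposition \ref{p:der}, up to terms $O(r^\infty)$,
\begin{gather*}
G_r=1+O(\sqrt r\,\zz\lambda g),\qquad r^{-1}G_\delta=m'-\lambda g+o(\lambda g),\\
r^{-1/2}G_{\delta\delta}=m''-\lambda g'+o(\zz\lambda g),\quad G_{r\delta}=O(\zz^2\lambda g),\quad G_{rr}=O(r^{-1/2}\zz^3\lambda g).
\end{gather*}
Let $\bar z=2\sqrt{\log(1/r)}$. If $z\ge\bar z$, then $\lambda g\le M\sqrt r$ and $H=1+\sin\delta+o(1)$. If $-L\le z\le\bar z$, then $\delta=o(1)$ and, with $\mu=\lambda/\Psi(z)=\lambda g/k'$,
\begin{equation}\label{e:Hmu}
H=k'(z)(1-\mu)+o(1+\mu).
\end{equation}
Here $k'\ge k'(-L)>0$.

Consider the zone $|\mu-1|\le\ve_1$, where $\ve_1\le\frac12$. It is contained in $\{-L<z<\bar z\}$. Differentiating \eqref{e:H} and using $k'=g\Psi$, we find that in this zone, for $\delta\ne0$,
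\[
\sqrt r\,H_\delta=k''-\lambda g'+o(\zz)=k'\Big(\frac{\Psi'}{\Psi}+\frac{g'}{g}(1-\mu)\Big)+o(\zz),\qquad H_r=O(\zz^2/r).
\]
Since $|g'/g|\le3|z|$, we can fix $\ve_1$ so that $H_\delta\ge\zz/(C\sqrt r)$ in the zone. Then $H_r=o(H_\delta/r)$ there. Outside the zone, $|H|\ge1/C$ and $H$ has the sign of $1-\mu$. Together with \eqref{e:Hmu}, this proves the uniqueness of the zero, (a) and (b).

In the disc considered in (c), $z$ varies by $O(r^{1/4})$ and $\log\mu$ by $o(1)$. So the disc is contained in the zone, where $\nabla H=-r^{-1}H_\delta\,(i+o(1))$. This proves (c).
\end{proof}

\head{Confining the free boundary}

Let $\Delta=\delta-\delta_0(r)$, and let $\Delta_t$ be its value at $X_t$. By \eqref{e:Ldelta} and Lemma \ref{l:H}(a), as long as $|\Theta_t|\le\piq$ and $r/2\le R_t\le2r$,
\begin{equation}\label{e:drift}
d\Delta_t\ge\frac{dt}{3r}-dB_t .
\end{equation}
Let $\rho_0=\inf\{t:t+B_t^2\ge r^2\}$. Up to this time, $\Delta_t$ changes by $O(r)$ and $R_t$ by $O(r^2)$. Since $B_t^2-t$ is a martingale,
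\begin{equation}\label{e:rho0}
\P_p\{\rho_0\le\tau\}\le2r^{-2}\,\E_p(\tau\wedge\rho_0).
\end{equation}
This inequality lets us compare the boundary term and the integral in \eqref{e:w}, even when $p$ is very close to $D$.

\begin{lem}\label{l:conf}
If $\Delta(p)\ge r^{7/8}$, then $p\in D$.
\end{lem}

\begin{proof}
Let $\rho$ be the first time at which $\Delta_t=0$ or $R_t\notin\,]r/2,2r[$. This cannot happen by time $\rho_0$. After time $\rho_0$, by \eqref{e:drift}, $\Delta_t$ decreases by $r^{7/8}/2$ inside the annulus with conditional probability at most $\exp(-r^{-1/8}/3)$. By Lemma \ref{l:leg}(b), the leg leaves the annulus before it ends with conditional probability $O(r^\infty)$. So \eqref{e:rho0} gives $\P_p\{\rho<\tau\}\le O(r^\infty)\,\E_p(\tau\wedge\rho_0)$. By \eqref{e:w}, Lemma \ref{l:H}(b) and the bound $w\le2c$,
\[
w(p)\le2c\,\P_p\{\rho<\tau\}-C^{-1}r^{3/8}\,\E_p(\tau\wedge\rho_0)\le0 .\qedhere
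\]
\end{proof}

\head{Monotonicity in a cone of directions}

\begin{lem}\label{l:cone}
Suppose that $|\Delta(p)|\le2r^{7/8}$, $|\xi|\le r^2$ and $\operatorname{Im}\xi\ge|\xi|/2$. Then $w(p+\xi)\ge w(p)$.
\end{lem}

\begin{proof}
Let $X$ and $X'$ start at $p$ and $p+\xi$ and be driven by the same Brownian motion, so that $X'_t-X_t=e^{iB_t}\xi$. Let $\tau$ refer to $X$, and set
\[
\rho=r^{9/5}\wedge\inf\{t:|B_t|=r^{17/20}\}>\rho_0 .
\]
By \eqref{e:path}, up to time $\rho$ both boats stay within $O(r^{9/5})$ of the center of the disc of Lemma \ref{l:H}(c). By Lemma \ref{l:lip}, the Lipschitz constant of $w$ in this neighborhood is at most $Cr^{-11}$.

If $\rho=r^{9/5}$, then \eqref{e:drift} gives $\Delta_\rho\ge r^{4/5}/4$, and $\tau\le\rho$ by Lemma \ref{l:conf}. So $\rho<\tau$ requires that $\rho_0\le\tau$ and that $|B|$ then reach $r^{17/20}$ within time $r^{9/5}$. By the Markov property and \eqref{e:rho0}, $\P\{\rho<\tau\}\le O(r^\infty)\,\E(\tau\wedge\rho)$.

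Apply \eqref{e:w} to both boats at the time $\tau\wedge\rho$. On $\{\tau\le\rho\}$, we have $w(X'_\tau)\ge0=w(X_\tau)$. Using Lemma \ref{l:H}(c) for the integrals, we conclude that
\[
w(p+\xi)-w(p)\ge|\xi|\,\Big(C^{-1}r^{-3/2}\,\E(\tau\wedge\rho)-Cr^{-11}\,\P\{\rho<\tau\}\Big)\ge0 .\qedhere
\]
\end{proof}

We can now state the main result of the section in the original units.

\begin{thm}\label{t:layline}
For all $M\ge1$ and $\ve>0$, there is $s_0>0$ with the following property. Let $\sigma,v,c>0$ satisfy $\sigma^2c\le M$, write $t=r/v$, and consider the radii $r>0$ such that
\[
\sigma^2t\le s_0\qquad\text{and}\qquad\sigma t^{3/2}\le Mc .
\]
On this interval, there is a locally Lipschitz function $\gamma$ with values in $]{-\piq},\piq[$ and with $\gamma(0+)=0$, such that:

(a) for $\theta\in[-\piq,\pitq]$, the point $re^{i\theta}$ belongs to $D$ if and only if $\theta\le\gamma(r)$, and $(V,\gamma)$ satisfies \eqref{e:FB} at these radii;

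(b) $\displaystyle\Big|\frac{\sigma t^{3/2}}{c}\,\Psi\Big(-\frac{\gamma(r)}{\sigma\sqrt t}\Big)-1\Big|\le\ve$;

(c) for $\ve\le\theta\le\pim-\ve$,
\[
\Big|V(p)-\frac{x+y}v-c-\min_{z\in\R}\Big(\sigma\Big(\frac xv\Big)^{3/2}k(z)+c\,q(z)\Big)\Big|\le\ve\,\sigma t^{3/2}.
\]
\end{thm}

\begin{proof}
By \eqref{e:scale}, we may take $\sigma=v=1$, and the hypotheses become \eqref{e:regime}. By Proposition \ref{p:first}(b) and Lemma \ref{l:H}(b), $w>0$ for $\theta>-\delta_0(r)$. By Lemma \ref{l:conf}, $w=0$ for $\theta\le-\delta_0(r)-r^{7/8}$. Between these angles, Lemma \ref{l:cone}, applied to short chords of the circle, shows that $w$ is nondecreasing in $\theta$. So $D$ has the stated form, with
\[
0\le-\gamma(r)-\delta_0(r)\le r^{7/8}.
\]
Together with Lemma \ref{l:H}(a), this gives (b) and $\gamma^2=O(r\log(1/r))$. Lemma \ref{l:cone} also gives $\gamma(r')\le\gamma(r)+2|r'-r|/r$ for $|r'-r|\le r^2/10$, so $\gamma$ is locally Lipschitz.

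The first three lines of \eqref{e:FB} now follow from Theorem \ref{t:fit} and the regularity noted before Lemma \ref{l:lip}, and the fourth follows from the symmetry. The last line follows from Lemmas \ref{l:miss}, \ref{l:low}(b) and \ref{l:crude}. This proves (a).

For (c), we use \eqref{e:dpp} and Lemma \ref{l:low}(a) to write
\[
V(p)=x+y+\E_p\big((V-\Phi_1)(X_\tau)\big)+O(r^2).
\]
The event $\{B^*_{2r}>r^{1/4}\}$ contributes $O(r^\infty)$. Outside this event, \eqref{e:path} shows that $X_\tau$ lies on the stochastic layline and that $R_\tau=x+O(r^{5/4})$. At this point, $\lambda g(z)=O(1)$, so $\she=o(r^{3/2})$ by Proposition \ref{p:der}. Hence
\[
(V-\Phi_1)(X_\tau)=G(X_\tau)-x_\tau-y_\tau=c+R_\tau^{3/2}k(z)+c\,q(z)+o(r^{3/2}).
\]
The function $k+\lambda q$ has derivative $k'(1-\lambda/\Psi)$, so by (b), $z$ minimizes it up to $o(1)$. Finally, the minimizer is $O(\sqrt{\log(1/r)})$, so replacing $R_\tau$ by $x$ changes the minimum by $o(r^{3/2})$.
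\end{proof}

\begin{cor}
Let $t=r/v$, and let $K$ be as in \eqref{e:q}.

(a) If $r\to0$ with $\sigma,v,c$ fixed, or if $\sigma\to0$ with $r,v,c$ fixed, then
\[
\gamma(r)=-\sigma\sqrt t\,\Big(\log\frac{K^2c^2}{\sigma^2t^3}+o(1)\Big)^{1/2}.
\]

(b) For fixed $p\in I$, $v$ and $c$, as $\sigma\to0$,
\[
V(p)=\frac{x+y}v+c+\sigma\Big(\frac xv\Big)^{3/2}\sqrt{2\log(1/\sigma)}+o(\sigma).
\]

(c) Let $t_*=\big(c/(\Psi(0)\sigma)\big)^{2/3}$ and $0<\ve<\frac12$. If $\sigma^2c$ is small enough, then $\gamma(r)<0$ for $t\le(1-\ve)t_*$, and $\gamma(r)>0$ for $(1+\ve)t_*\le t\le t_*/\ve$.
\end{cor}

\begin{proof}
As $\lambda\to\infty$, the solution of $\Psi(z)=\lambda(1+o(1))$ satisfies $z^2=2\log(K\lambda)+o(1)$ and $k(z)+\lambda q(z)=z+o(1)$. This gives (a) and (b). Part (c) holds because $\Psi$ is increasing and $\sigma^2t_*\to0$.
\end{proof}

\section{A second tacking region}\label{s:cubic}

We again take $\sigma=v=1$, and we now let $c\to0$. The starting point is an exact identity. Let $\Upsilon=(x+y)-\frac14(x+y)^2$. In $I$, we have $\shl(x+y)=-1-\frac12(x+y)$ and $\partial_\theta(x+y)=x-y$, so
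\[
1+\shl\Upsilon=xy .
\]
Set $U=V-\Upsilon$ on $\bar I$. The function $\Upsilon$ is unchanged by a tack. Consider a strategy of finite cost and a stopping time $\rho$ that does not exceed the exit time from $I$, and let $N_\rho$ be the number of tacks up to $\rho$. Proposition \ref{p:dpp}, applied on successive legs, gives
\begin{equation}\label{e:U}
U(p)\le\E_p\Big(\int_0^\rho x_ty_t\,dt+cN_\rho+U(X_\rho)\Big),
\end{equation}
with equality for the optimal strategy. The skipper therefore has an incentive to keep $xy$ small, and this incentive becomes comparable to $c$ at distances of order $c^{1/3}$. In order to use this, we must know the cost of the rest of the race up to $o(c)$.

\head{Counting the final tacks}

By Lemma \ref{l:low}(b), for each $L$ and for small $r$,
\begin{equation}\label{e:layer}
U\ge c\,Q+r^{3/2}/C_L\qquad\text{if }0\le x\wedge y\le Lr^{3/2}.
\end{equation}
The radius decreases in $I$. So \eqref{e:U}, used at the exit time from $I$, shows that $U\ge0$ in $\bar I$ near the origin.

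\begin{lem}\label{l:count}
Let $j\ge1$, and let $c\to0$ and $p\to0$ in $\bar I\setminus\{0\}$. Then $\liminf U(p)/c\ge j$ in each of the following cases:

$(A_j)$ $r\ge c^a$ for some fixed $a<(2/3)^j$;

$(B_j)$ $x/r^{3/2}\to\infty$ and, if $j\ge2$, $x\ge c^a$ for some fixed $a<(2/3)^{j-1}$.
\end{lem}

\begin{proof}
We use induction on $j$ and begin with $(B_j)$. Follow the first leg until time $\tau$ or until it leaves $I$, and call this time $\rho$. By \eqref{e:U}, $U(p)\ge\E_pU(X_\rho)$. By Lemma \ref{l:leg}(b), $x_\rho\ge x/2$ with probability tending to $1$, and we restrict to this event.

If $\rho=\tau$, then $U(X_\rho)=c+U(SX_\rho)\ge(j-o(1))c$. Here we use $U\ge0$ if $j=1$, and case $(A_{j-1})$ otherwise. If $\rho<\tau$, then $y_\rho=0$ and \eqref{e:layer} applies. In this case $Q(X_\rho)\to1$, and $R_\rho^{3/2}/c\to\infty$ if $j\ge2$. This settles $(B_j)$.

In case $(A_j)$, we pass to a subsequence along which $x/r^{3/2}$ is bounded or tends to infinity. In the first case, $U/c\to\infty$ by \eqref{e:layer}. In the second, $x\ge c^{3a/2}$ and $(B_j)$ applies.
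\end{proof}

Define
\[
W(p)=\min\big(\tfrac12xy^2,\ c+\tfrac12x^2y\big).
\]
The second term is the smaller one exactly when $xy(y-x)>2c$.

\begin{prop}\label{p:stairs}
Let $j=1$ if $\alpha>\frac23$, $j=2$ if $\frac49<\alpha<\frac23$, and $j=3$ if $\frac13\le\alpha<\frac49$. As $c\to0$, uniformly for $c^{-\alpha}p$ in compact subsets of $I$,
\[
V(p)=\Upsilon(p)+W(p)+jc+o(c).
\]
If $xy(y-x)/c$ stays away from $2$, then the expected number of tacks of the optimal strategy is $j+1_{\{xy(y-x)>2c\}}+o(1)$.
\end{prop}

\begin{proof}
{\em Upper bound.} Choose $\alpha=\alpha_0=\alpha_1<\dots<\alpha_j$ with $\alpha_{l+1}<\frac32\alpha_l$ and $\alpha_j>\frac23$. For $l<j$, end the $l$-th leg by a tack when $y_t=c^{\alpha_{l+1}}$. Continue the $j$-th leg until $y_t=0$, and stop in any case on leaving $I$.

By \eqref{e:path} and induction on $l$, the following holds outside an event of probability $O(c^\infty)$. The $l$-th leg starts with $x$ of order $c^{\alpha_l}$ and $y$ of order $c^{\alpha_{l-1}}$, and it stays within $o(c^{\alpha_l})$ of the steady-wind path. The integral in \eqref{e:U} is then $\frac12xy^2+o(c)$ on the first leg and $o(c)$ on the others. The final radius satisfies $R_\rho^{3/2}=o(c)$, so $U(X_\rho)\le c+o(c)$ by Lemma \ref{l:crude}. The exceptional event is negligible by Lemmas \ref{l:leg}(c) and \ref{l:lin}. Hence $U\le\frac12xy^2+jc+o(c)$. Since $U\le c+U\circ S$, we get $U\le W+jc+o(c)$.

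{\em Lower bound.} If $\alpha>\frac13$, then $W=o(c)$ and case $(B_j)$ of Lemma \ref{l:count} applies. Let $\alpha=\frac13$ and fix a small $\beta>0$. Follow the optimal strategy until the first time $\rho$ at which $x_t\wedge y_t=\beta c^{1/3}$. By case $(B_3)$, $U(X_\rho)\ge3c-o(c)$.

If we undo the reflections made at the tacks, then the position of the boat is $e^{iB_t}p-\int_0^te^{i(B_t-B_s)}a_s\,ds$, where $B$ is the wind direction and $a_s=i$ or $1$ according to the tack. On $\{B_{2r}^*\le r^{1/4}\}$, it follows that $\rho\le2r$ and that the boat stays within $o(r)$ of the staircase path $p-\int_0^ta_s\,ds$. Now $\partial_yW\le xy$ and $W\le c+W\circ S$. So along any staircase path in $I$, the integral of $xy$ plus the cost of the tacks is at least the decrease of $W$. At the end point, $W\le C\beta c$. Therefore, with probability tending to $1$,
\[
\int_0^\rho x_ty_t\,dt+cN_\rho\ge W(p)-C\beta c-o(c).
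\]
The left-hand side is always nonnegative. We use the equality in \eqref{e:U} and let $\beta\to0$.

{\em Number of tacks.} The strategy that is optimal for the cost $c$ can be used for any cost $c'$, so $V_{c'}(p)-V_c(p)\le(c'-c)\,\E_pN$. Take $c'=(1\pm\beta)c$ with $\beta$ small, and use the expansion for both costs.
\end{proof}

The theorem below is the main result of the section. It is stated in the original units.

\begin{thm}\label{t:cubic}
Let $\ell=v\,(c/\sigma^4)^{1/3}$ and $D_\infty=\{p\in I:\ xy(y-x)\ge2\}$. As $\sigma^2c\to0$, the rescaled tacking region $\ell^{-1}D$ converges to $D_\infty$ in $I$, in the following sense:

(a) each compact subset of $I\setminus D_\infty$ is eventually disjoint from $\ell^{-1}D$;

(b) each open disc that meets $D_\infty$ eventually meets $\ell^{-1}D$.

\noindent Moreover, there is $\kappa_0>0$ such that if $\sigma^2c\le\kappa_0$, then $D$ is disconnected and there is no function $\gamma$ for which $V$ satisfies \eqref{e:FB} at all radii.
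\end{thm}

\begin{proof}
Take $\sigma=v=1$, so that $\ell=c^{1/3}$. By Proposition \ref{p:stairs}, uniformly for $\ell^{-1}p$ in compact subsets of $I$,
\[
w=c+W\circ S-W+o(c)=\min\Big(2c,\ \big(c-\tfrac12xy(y-x)\big)^+\Big)+o(c).
\]
This proves (a).

A disc as in (b) contains a closed disc $\B(p_0,s)$ that lies in the interior of $D_\infty$. Start a leg at $p=\ell p_0$, and let $\rho$ be its exit time from $\B(p,\ell s)$. Suppose that, for a sequence of costs $c\to0$,
\begin{equation}\label{e:false}
V(p)=\E_p\big(\rho+V(X_\rho)\big).
\end{equation}
Then $U(p)=\E_p(\int_0^\rho x_ty_t\,dt+U(X_\rho))$. By \eqref{e:path}, with probability $1-O(c^\infty)$ the leg stays within $o(\ell)$ of $p-it$. In the disc, $U=4c+\frac12x^2y+o(c)$. Dividing by $c$ and passing to the limit, we find, with $p_0=x_0+iy_0$,
\[
\tfrac12x_0^2\,s=\int_{y_0-s}^{y_0}x_0\,y\,dy .
\]
This is impossible, since $y>x_0$ in the integral. So \eqref{e:false} fails for all small $c$. By Proposition \ref{p:dpp}, $D$ must then meet $\B(p,\ell s)$, which proves (b).

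For small $c$, the set $D$ therefore has points with $y>x$. It also contains $d$ and avoids the diagonal, so it is disconnected. Finally, suppose that \eqref{e:FB} holds at all radii. Its second line cannot hold at $\theta=\piq$, so $\gamma<\piq$. Its first line then holds throughout $\{\piq<\theta<\pim\}$, and It\^o's formula gives \eqref{e:false}, a contradiction.
\end{proof}

The maximum of $xy(y-x)$ on the unit circle in $I$ is $1/(3\sqrt3)$. The point of the limiting region $\ell D_\infty$ that is closest to the target is thus at distance $v\,(6\sqrt3\,c/\sigma^4)^{1/3}$.

\section{Conclusion and future work}

For a point target and a positive tacking cost, we have shown that the final approach is governed by a single stochastic layline, and we have found its asymptotic shape. When $\sigma^2c$ is small, this curve crosses the steady-wind layline at a distance of order $v(c/\sigma)^{2/3}$. At distances of order $v(c/\sigma^4)^{1/3}$, a single curve no longer describes the optimal strategy.

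Several questions remain open. For small $\sigma^2c$, we have not determined the exact shape of $D$ between these two scales, and Theorem \ref{t:cubic} describes the second region only in the limit. Our uniqueness statement concerns the equation $V=\sht V$ and not the system \eqref{e:FB}. We have no numerical value for $\kappa_0$, and a single curve may well suffice for some larger values of $\sigma^2c$. It would also be interesting to know how \eqref{e:law} changes when the target has a small positive radius or when the wind has a trend.

\end{document}
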